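\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Contracts versus Continuous Salaries\\ in Strategy-Proof Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If students' preferences are monotone in contract terms, every college in the maximal domain for stable and strategy-proof matching is equivalent to a Kelso--Crawford firm on a finite set of salaries. We ask whether the firm can be chosen so that gross substitutability and the law of aggregate demand hold at \emph{all} salaries. Its utility must be continuous and strictly decreasing, with bounded willingness to pay, but need not be quasi-linear.

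The answer is yes for every college with at most two seats. With three seats the answer can be no, and the question is algorithmically undecidable. It remains undecidable if we only ask that the firm stay in the maximal domain on arbitrarily fine salary grids.
\emph{JEL-classification:} C78, D47
\end{abstract}

\section{Introduction}

Matching with contracts (Hatfield and Milgrom, 2005) generalizes the job matching model of Kelso and Crawford (1982). A series of embedding theorems suggests that the generalization is smaller than it looks. Echenique (2012) shows that substitutable contracts can be relabeled as salaries. Jagadeesan (2019) obtains the cadet--branch mechanisms as salary adjustment processes. Schlegel (2020) extends this to the whole maximal domain for stable and strategy-proof mechanisms, provided that students' preferences are monotone in contract terms: each college in that domain behaves, in the deferred acceptance mechanism, like a Kelso--Crawford firm.

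The general embedding theorems control the firm's demand only at finitely many salaries, which serve as names for the contracts. They do not say what happens when other salaries are allowed. This matters if salaries are to be used as prices, for example when a fixed-salary match is replaced by a flexible-salary match (Crawford, 2008). One would like to keep the college's admission decisions at the existing terms, extend them to all salaries, and retain stability and strategy-proofness. Jagadeesan's quasi-linear firms provide such an extension for the cadet market. Schlegel notes that his own, more general embedding is weaker in not delivering quasi-linearity.

We study whether an extension exists at all. We allow any continuous utility function that is strictly decreasing in each salary and has bounded willingness to pay. We call a college \emph{embeddable} if it is equivalent to the restriction, to finitely many salaries, of such a firm that satisfies gross substitutability and the law of aggregate demand everywhere. Gross substitutability alone, which gives stability, can always be achieved (Proposition~\ref{gsonly}). The difficulty comes from the law of aggregate demand, which gives strategy-proofness.

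The answer turns on the number of seats. Every college in the maximal domain with at most two seats is embeddable (Theorem~\ref{two}). A simple college with three seats, six students and one contract per student is not (Example~\ref{path}). Our main result (Theorem~\ref{main}) is that no algorithm decides which three-seat colleges in the maximal domain are embeddable. This holds for one fixed, large set of students, with only the number of contract terms growing. It also holds with one contract per student if the number of students may grow (Corollary~\ref{single}). So no acyclicity condition, system of linear inequalities or other effective test characterizes the colleges whose contracts can be read as continuous salaries.

Stability and strategy-proofness require only the \emph{observable} versions of the two conditions, and one might hope to escape by hiding complementarities at salaries that the mechanism never reaches. Theorem~\ref{main} covers this possibility for firms that stay in the maximal domain on arbitrarily fine salary grids. In particular, some three-seat colleges are not reproduced by any such firm (Corollary~\ref{strict}).

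The reason is that finitely many admission decisions can force identities between the rates at which a firm trades off students' salaries. These rates are increasing maps between intervals, and we use them to encode the relations of a finitely presented group. To show that no other obstruction interferes, we develop a method for constructing non-quasi-linear firms. The same method proves the result for two seats.

\subsection{Related Literature}

The maximal domain is due to Hatfield, Kominers and Westkamp (2021) and, for monotone preferences, to Schlegel (2020), which is our starting point. Kominers (2012) and Schlegel (2015) extend Echenique's embedding. Schlegel (2022) studies continuous transfers for non-quasi-linear firms and proves group-strategy-proofness under substitutability and the law of aggregate demand.

Quasi-linear gross substitutes imply the law of aggregate demand (Hatfield and Milgrom, 2005; see also Murota and Yokoi, 2015). In the other direction, Yokote, Hafalir, Kojima and Yenmez (2023) rationalize every path-independent choice function that obeys this law by a utility function with ordinal concavity properties. Their representation does not involve prices.

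Two mathematical ideas are borrowed. The encoding of a group presentation by a triangle configuration goes back to Dowling (1973). K\"uhne and Yashfe (2022) use it, with a reduction to a finite list of instances, to prove that multilinear representability of matroids is undecidable. The sets from which we construct firms are non-linear analogues of tropical linear spaces (Dress and Wenzel, 1992; Speyer, 2008). The undecidable problem that we start from is due to Bludov and Glass (2012).

\section{Model and Known Results}

\subsection{Colleges}

It suffices to consider one college. There is a finite set $S$ of {\bf students}. Student $s$ can be admitted under the {\bf terms} in a finite, totally ordered set $T_s$, and she prefers higher terms. The college has a choice function $Ch$ on sets of contracts $(s,t)$, $t\in T_s$. It chooses at most one contract per student, and removing a rejected contract does not change its choice.

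In the {\bf cumulative offer algorithm}, students who are not currently held offer their best acceptable contract not yet offered, and colleges choose from all offers received so far. A sequence of offers to the college is {\bf observable} if each student goes down her terms one at a time from the top, and makes an offer only when she is not held. Let $\mathcal D$ be the set of choice functions such that, along every observable sequence, rejected contracts stay rejected and the number of chosen contracts does not fall. Two choice functions are {\bf equivalent} if they give the same cumulative offer outcome for all monotone preferences and all choice functions of other colleges. A choice function is {\bf monotone} if it only ever chooses a student's lowest available term.

\begin{proposition}[Schlegel, 2020, Theorem 1 and Corollaries 1 and 2]\label{known}
Suppose that students' preferences are monotone.
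\begin{enumerate}
\item Each $Ch\in\mathcal D$ is equivalent to a monotone choice function that satisfies substitutability and the law of aggregate demand.
\item If all colleges have choice functions in $\mathcal D$, deferred acceptance is stable and group-strategy-proof. These profiles form the maximal Cartesian domain that contains the unit demand profiles and guarantees a stable and strategy-proof mechanism.
\end{enumerate}
\end{proposition}

We describe equivalence classes as follows. A {\bf profile} $\theta\in\prod_s(T_s\cup\{\infty\})$ lists the lowest term that each student accepts, where $\infty$ means that she does not apply. An {\bf admission rule} assigns to each profile a set $H(\theta)$ of applicants such that, whenever $\theta\le\theta'$,
\begin{itemize}
\item[(S)] if $s\in H(\theta)$ and $\theta_s=\theta_s'$, then $s\in H(\theta')$;
\item[(L)] $|H(\theta)|\ge|H(\theta')|$.
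\end{itemize}
It is an {\bf $r$-seat rule} if $|H(\theta)|\le r$ for all $\theta$. Conditions (S) and (L) immediately imply
\begin{itemize}
\item[(I)] $H$ does not change if we lower the term of an admitted student or raise the term of a rejected student.
\end{itemize}
For $Ch\in\mathcal D$, let $H_{Ch}(\theta)$ be the set admitted by the cumulative offer algorithm at $\theta$ when there is no other college.

\begin{lemma}\label{rule}
The maps $H_{Ch}$ with $Ch\in\mathcal D$ are exactly the admission rules. The algorithm gives each $s\in H_{Ch}(\theta)$ her {\bf threshold} $\max\{t:s\in H_{Ch}(t,\theta_{-s})\}$.
\end{lemma}

\begin{proof}
Replace $Ch$ by the equivalent choice function of Proposition~\ref{known}. Let $H(\theta)$ be the set of students it chooses from the contracts with terms at least $\theta$. Then $H$ satisfies (S) and (L). The algorithm ends at a profile $\pi\ge\theta$ of lowest offers that agrees with $\theta$ for the students not admitted. By (I), $H_{Ch}(\theta)=H(\pi)=H(\theta)$, and an admitted $s$ belongs to $H(\pi_s,\theta_{-s})$. She was rejected at each term $t>\pi_s$, so $s\notin H(t,\theta_{-s})$ by (S).

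Conversely, given a rule $H$, choose the lowest available contract of each student whom $H$ admits at the lowest available terms. This choice function is monotone and substitutable, obeys the law of aggregate demand, and induces $H$.
\end{proof}

\subsection{Job Matching with Continuous Salaries}

A {\bf firm} has a utility $u(W,p)$ for each $W\subseteq S$. It depends only on the salaries $(p_s)_{s\in W}\in\R_+^W$ and is continuous and strictly decreasing in each of them. For $p\in(\R_+\cup\{\infty\})^S$, the {\bf demand} $D(p)$ consists of the best subsets of $\{s:p_s<\infty\}$. We require a bound $M$ such that no demanded set contains a student with $p_s\ge M$.\footnote{Without the bound, salaries could be given so little weight that they never affect a decision.} The firm is {\bf regular} if its demand satisfies (S) and (L) for all $p\le p'$ at which it is single-valued. These are gross substitutability and the law of aggregate demand.\footnote{Schlegel (2022) shows that the single-valued versions suffice for group-strategy-proofness, and relates them to the multi-valued versions.}

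A {\bf salary schedule} $\sigma$ consists of strictly increasing maps $\sigma_s:T_s\to\R_+$, with $\sigma_s(\infty)=\infty$.

\medskip\noindent
{\bf Embeddability}: A rule $H$ is embeddable if there are a regular firm and a salary schedule with $D(\sigma(\theta))=\{H(\theta)\}$ for all $\theta$.

\medskip\noindent
{\bf Weak embeddability}: A rule $H$ is weakly embeddable if there are a firm, not necessarily regular, and a salary schedule with the following property. For each $n$ there are finite grids $\Sigma^n_s\supseteq\sigma_s(T_s)$, each $1/n$-dense in $[0,M]$, and a utility-maximizing choice function $Ch^n\in\mathcal D$ on these grids, such that $H_{Ch^n}(\sigma(\theta))=H(\theta)$ for all $\theta$.

\medskip
The second notion asks only that one firm stay in the maximal domain on arbitrarily fine grids and admit the same students as the college. The salaries it pays may differ from the schedule.

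\begin{lemma}\label{generic}
If a firm embeds $H$, it also does so under every sufficiently close schedule. The schedule can be chosen within sets $Q_s=(\delta_s+\mathbb Q)\cap\R_+$ such that demand is single-valued on $\prod_s(Q_s\cup\{\infty\})$. Every embeddable rule is weakly embeddable.
\end{lemma}

\begin{proof}
The first claim follows from continuity. For any firm, if $s\in W\setminus W'$, each line in direction $s$ contains at most one point where $W$ and $W'$ tie. So ties form a null set, and almost every $\delta$ has the second property. On finite grids within the $Q_s$, demand is an admission rule, and Lemma~\ref{rule} gives the third claim.
\end{proof}

\section{Results}

\subsection{An Obstruction}

We first show that substitutability alone always extends to continuous salaries.

\begin{proposition}\label{gsonly}
For every monotone, substitutable choice function and every salary schedule, there is a firm that makes the same choices at the scheduled salaries and satisfies (S) wherever its demand is single-valued.
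\end{proposition}

\begin{proof}
By Aizerman and Malishevski (1981), there are finitely many rankings $\succ_k$ of the contracts and $\emptyset$ such that the choice from each set consists of the best acceptable contracts under these rankings. By monotonicity, each ranking puts a student's lower terms above any acceptable higher term of hers. So there are continuous, strictly decreasing scores $g_{k,s}(p_s)$, tending to $-\infty$, that at the scheduled salaries are positive and ordered by $\succ_k$ on acceptable contracts, and negative on the others. Let $m_k(W)$ be the largest of $0$ and the $k$-th scores in $W$. With $\varepsilon=1/(|S|+1)$, put
\[
u(W,p)=\sum_k m_k(W)-\varepsilon\sum_{s\in W}\min_k\big(m_k(W)-g_{k,s}(p_s)\big).
\]
Fixing the index in each minimum gives a continuous, strictly decreasing function, and $u$ is the maximum of these functions. The set of students with $g_{k,s}(p_s)=m_k(S)$ for some $k$ attains the upper bound $\sum_km_k(S)$. It contains every demanded set, and it is the only demanded set at scheduled salaries. It clearly satisfies (S).
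\end{proof}

Once (L) is required as well, the extension can fail, even if each student has only one contract.

\begin{example}\label{path}
A college has three seats, four seniors $1,2,3,4$ and two juniors $x,y$. It fills as many seats as it can and gives priority to seniors in the order of their indices. If exactly two seniors $j,k$ and both juniors apply, the last seat goes to $J(j,k)$, where $J(j,k)=x$ if $|j-k|=1$ and $J(j,k)=y$ otherwise. This rule satisfies (S) and (L).

Suppose that a regular firm embeds it. Let $B\subseteq\{1,2,3\}$ have one or two members. Let $W_B$ and $W_B'$ be the sets admitted from $B\cup\{x,y,4\}$ and from $B\cup\{x,y\}$. Now let $B\cup\{x,y,4\}$ apply and raise the salary $p_4$. If demand is single-valued and contains $4$, it is $W_B$ by (S) and (L). If it does not contain $4$, it is $W'_B$. So demand switches at the unique salary $p_4=\tau_B$ at which $W_B$ and $W'_B$ have equal utility. This salary is continuous in the schedule.

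For distinct $j,k\in\{1,2,3\}$ we claim that
\[
\tau_{jk}\le\tau_j,\qquad\text{with equality if }J(j,k)\ne J(j,4).
\]
If $\tau_j<p_4<\tau_{jk}$, student $4$ is demanded when $k$ applies but not when $k$ is absent. If $\tau_{jk}<p_4<\tau_j$ and $J(j,k)\neq J(j,4)$, the same is true of $J(j,k)$. In either case a small perturbation makes both demands single-valued, and (S) fails. This proves the claim, and it follows that
\[
\tau_1=\tau_{12}=\tau_2=\tau_{23}\le\tau_3=\tau_{13}\le\tau_1 .
\]
Hence $\tau_1=\tau_{13}$. By Lemma~\ref{generic}, this equality persists if we slightly raise the salary of $x$. But $\tau_1$ compares $\{1,4,y\}$ with $\{1,x,y\}$ and so strictly increases, whereas $\tau_{13}$ compares $\{1,3,4\}$ with $\{1,3,y\}$ and does not move. The rule is not embeddable.\qed
\end{example}

With more seniors, every graph on the seniors defines a rule of this kind. The rule is not embeddable if the graph has an induced path on four vertices, which is the case for almost all large graphs.

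\subsection{An Embedding Result}

The example uses the smallest possible number of seats.

\begin{theorem}\label{two}
Every two-seat admission rule is embeddable, for any number of students and terms.
\end{theorem}

The proof, in Appendix~\ref{apptwo}, adds students one at a time. If the new student is never rejected, the remaining seat is allocated by a ranking of the others. We show that this ranking can always be extended to a continuous comparison of salaries that is compatible with those constructed before.

\begin{remark}
The firm cannot always be quasi-linear. Let seniors $a,a'$ have priority for two seats, and let juniors $x,y$ each have a low and a high term. If one seat remains, it goes to the junior with the lower term. When $a$ is present, $x$ wins the tie at low terms and $y$ wins the tie at high terms. When $a'$ is present, the reverse holds. For a valuation $v$, the first tie gives $v(a,x)-v(a,y)>v(a',x)-v(a',y)$, and the second gives the opposite inequality.\qed
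\end{remark}

\subsection{An Undecidability Result}

It is natural to look for a condition that excludes cycles like the one in Example~\ref{path} and characterizes embeddability. There is no such condition that can be checked. In what follows, a rule is given to an algorithm as a complete table.

\begin{theorem}\label{main}
There is a finite set $S$ of students for which no algorithm halts on every three-seat admission rule on $S$, accepts all embeddable rules, and rejects all rules that are not weakly embeddable. In particular, embeddability and weak embeddability are both undecidable for three-seat rules on $S$.
\end{theorem}

The proof is in Appendix~\ref{appmain}. To see the idea, think of three jobs and three specialists $x_1,x_2,x_3$. Each other student $e$ can do two of the jobs, say $i$ and $j$. When she is hired, $x_i$ and $x_j$ compete for the remaining one. The firm's indifference curve between them is the graph of an increasing map $\varphi_e$.

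Suppose that $e,e',e''$ cover the pairs $12$, $23$, $13$ and that the college refuses to admit all three. Then $\varphi_{e''}=\varphi_{e'}\circ\varphi_e$. Otherwise there are salaries at which the specialists beat each other in a cycle. Substitutability then rejects all three specialists, and a seat stays empty, in violation of (L). Thus single admission decisions impose functional equations, and an embedding yields a group action on an interval. Further decisions can force a given word to act non-trivially.

\begin{corollary}\label{strict}
Some three-seat admission rules are not weakly embeddable.
\end{corollary}

\begin{proof}
Otherwise the algorithm that accepts every input would contradict Theorem~\ref{main}.
\end{proof}

The undecidability does not depend on the college having a choice of terms to begin with. The following is proved at the end of Appendix~\ref{appmain}.

\begin{corollary}\label{single}
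Embeddability is undecidable for three-seat admission rules with one term per student, if the set of students is part of the input.
\end{corollary}

\section{Conclusion}

On finite salary sets and with monotone preferences, contracts and salaries describe the same stable and strategy-proof mechanisms on the maximal domain. When salaries can be refined without limit, this remains true for colleges with two seats. From three seats on, contracts are strictly more general, and the boundary between the two models is not computable. A clearing house that introduces flexible salaries may therefore have to change some admission decisions at the old terms if it wants to keep its guarantee of stability and strategy-proofness.

Some questions remain open. We have not estimated the number of students in Theorem~\ref{main}. Our constructions use firms that care about individual salaries, and we do not know whether the problem is decidable for firms with income effects that care only about their total payroll. Finally, we have treated non-regular firms through fine grids, and make no claim about mechanisms defined for them directly on a continuum of salaries.

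\appendix

\section{Constructing Regular Firms}

Both theorems rely on two lemmata. The first builds a regular firm from a geometric object.

Let $N$ be a finite set of {\bf types}. A {\bf scale} is a curve $\gamma:\R\to\R^N$ whose coordinates are increasing homeomorphisms of $\R$. A non-empty set $Z\subseteq\R^N$ is a {\bf complex of rank $r$} if
\begin{itemize}
\item[(Z1)] $Z$ is topologically closed and is closed under the coordinatewise minimum $\wedge$;
\item[(Z2)] each point of $Z$ lies on a scale contained in $Z$;
\item[(Z3)] there is a finite set $\Phi$ of increasing homeomorphisms of $\R$ such that, for each $z\in Z$, there are numbers $\lambda_1,\dots,\lambda_r$ with every $z_i$ of the form $\phi(\lambda_j)$, $\phi\in\Phi$;
\item[(Z4)] for each set of at most $r-1$ types and each $R>0$, some $z\in Z$ is at least $R$ on these types and has a coordinate below $-R$.
\end{itemize}

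By (Z1) and (Z2), for each $y\in\R^N$ there is a least point $c(y)\in Z$ with $c(y)\ge y$. The map $c$ is monotone. It is also continuous. Indeed, let $y^n\to y$. Each later point on a scale through $c(y)$ is eventually above $y^n$, and hence above $c(y^n)$. So the $c(y^n)$ are bounded and their limit points are at most $c(y)$. These limit points lie in $Z$ and above $y$, so they equal $c(y)$.

Type $i$ is {\bf tight} at $y$ if $c_i(y)=y_i$. We have
\begin{equation}\label{slide}
z\in Z\text{ and }z_i\ge y_i\text{ for all tight }i\quad\Longrightarrow\quad z\ge y .
\end{equation}
Otherwise, move up a scale from $z$ to the first point $z'\ge y$. Then $z'_i=y_i$ for some $i$. This type is tight, but $z_i<z_i'=y_i$.

Now give each student a type $\iota(s)$ and a {\bf quality} $q_s(t)$ that is strictly decreasing in her term. Give each type a {\bf reserve} $\beta_i$. At a profile $\theta$, let $y_i$ be the largest of $\beta_i$ and the qualities $q_s(\theta_s)$ of the applicants of type $i$. An applicant is {\bf tight} if $q_s(\theta_s)=c_{\iota(s)}(y)$.

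\begin{lemma}\label{firm}
Let $Z$ be a complex of rank $r$. For almost all qualities and reserves, exactly $r$ types are tight at each profile, and admitting the tight applicants defines an embeddable $r$-seat rule. This rule is unchanged by small perturbations of the qualities and reserves.
\end{lemma}

\begin{proof}
Let salary $p_s$ correspond to quality $q_s=\kappa-p_s$, where $\kappa$ is a large constant. For $W\subseteq S$, let $y^W_i$ be the largest of $\beta_i$ and the qualities of the members of $W$ of type $i$. Put $y=y^S$, $\varepsilon=1/(|S|+1)$ and
\[
u(W,p)=\sum_{i\in N}c_i(y^W)-\varepsilon\sum_{s\in W}\big(c_{\iota(s)}(y^W)-q_s\big).
\]
Each $c_i(y^W)$ has a positive total coefficient. So $u$ is strictly increasing in $q_s$ for $s\in W$, and it is continuous in $(q,\beta)$.

We have $u(W,p)\le\sum_ic_i(y)$, with equality exactly if $c(y^W)=c(y)$ and all members of $W$ are tight. The set $W^*$ of all tight students attains the bound: $y^{W^*}$ agrees with $y$ at the tight types, so $c(y^{W^*})=c(y)$ by \eqref{slide}. Thus $W^*$ is demanded and contains every demanded set. A student whose quality is below her reserve is not tight and does not affect $y$. This gives the bound $M$, and such a student can be treated as absent.

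By (Z4) and \eqref{slide}, at least $r$ types are tight. Call $(q,\beta)$ generic if no two of its coordinates are equal or related by a map $\phi\circ\psi^{-1}$ with $\phi,\psi\in\Phi$. Almost all points are generic. At a generic point, (Z3) applied to $c(y)$ shows that exactly $r$ types are tight, and so
\[
|W^*|=r-|\{i:c_i(y)=\beta_i\}|.
\]

When salaries rise, $c(y)$ falls weakly. A tight student whose salary is unchanged therefore stays tight, which gives (S). A type with $c_i(y)=\beta_i$ keeps this property, which gives (L) at generic points. For arbitrary $p\le p'$ with single-valued demand, perturb $\beta$ and add a common small vector to both quality vectors. This makes both points generic without changing the demands. Hence the firm is regular.

Finally, ties form a null set. So for almost all qualities and reserves, every profile is generic and has the unique demand $W^*$. Unique demands persist under small perturbations.
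\end{proof}

The second lemma removes the terms. Given a rule $H$, replace each contract $(s,t)$ by two students $(s,t,1)$ and $(s,t,2)$, each with a single term. Order the copies of $s$ lexicographically. From a set of applicants, the {\bf split rule} $H^*$ keeps the first copy of each $s$, which defines a profile $\theta$, and admits the kept copies of the students in $H(\theta)$. It satisfies (S) and (L) and has the same number of seats as $H$.

\begin{lemma}\label{split}
If $H^*$ is embeddable, then so is $H$.
\end{lemma}

\begin{proof}
Take a firm that embeds $H^*$, and use only salaries in the tie-free sets of Lemma~\ref{generic}. Let $s^*$ be the first of all copies of $s$. We show that the restriction of the firm to the students $s^*$ embeds $H$.

By (I), the terms at which $s$ is admitted as the only applicant form an initial segment of $T_s$. At the other terms she is never admitted and has no effect, and we assign them increasing salaries above $M$. On the initial segment, the utility of hiring a single copy exceeds $u(\emptyset)$ and strictly decreases along the order of the copies. For the lowest term in the segment, keep the salary of $s^*$. For each other term $t$ in it, choose $\sigma_s(t)$ such that the utility of hiring $s^*$ alone lies strictly between the utilities of hiring $(s,t,1)$ alone and $(s,t,2)$ alone. This is possible by continuity and the bound $M$, and $\sigma_s$ is strictly increasing.

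For such a term $t$, consider the three candidates $(s,t,1)$, $s^*$ at salary $\sigma_s(t)$, and $(s,t,2)$. If just two of them apply, (L) allows only one to be hired, and it is the earlier one in this list. Now fix applications by copies of other students, and suppose that the later candidate, when added to them, is hired together with a set $B$. Add the earlier candidate too. By (S), the later one is rejected and all previous rejections remain. By (L), the demand consists of $B$ and the earlier candidate. It stays so when the later candidate is removed.

It follows that, whenever $(s,t,1)$ and $(s,t,2)$ lead to the same outcome up to renaming, $s^*$ at salary $\sigma_s(t)$ leads to it as well. Under $H^*$ the outcome is $H(\theta)$ for every choice of copies. Replacing the copies by $s^*$, one student at a time, preserves this statement for every choice of the remaining copies. In the end we obtain $D(\sigma(\theta))=\{H(\theta)\}$.
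\end{proof}

\section{Proof of Theorem~\ref{two}}\label{apptwo}

By Lemma~\ref{split}, we may assume that each student has one term. Write $C(B)$ for the set admitted from $B$, and $B+v$ and $B-v$ for adding and deleting an element. Students who are never admitted have no effect. We set them aside, and at the end give them any type and a quality below its reserve. Then $C(B)\ne\emptyset$ for $B\neq\emptyset$, so we can number the students such that $v_k\in C(\{v_1,\dots,v_k\})$ for all $k$.

Add two dummies $d_1,d_2$ and put $N_k=\{d_1,d_2,v_1,\dots,v_k\}$. Given a choice function $\hat C$ on $N_k$, a \emph{step} leads from a set $K$ to $K-i$, where $i\in\hat C(K)$. A set is \emph{reachable} if it is obtained from $N_k$ by zero or more steps. By induction on $k$ we construct
\begin{itemize}
\item[(a)] a substitutable $\hat C$ on $N_k$ that chooses $\min\{2,|K|\}$ elements from each $K$, such that, for each set $B$ of students in $N_k$, the students in $\hat C(B+d_1+d_2)$ are $C(B)$;
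\item[(b)] a complex $Z\subseteq\R^{N_k}$ of rank $2$ and, for each reachable $K$, a point $z(K)\in Z$ that is positive on $K$ and negative elsewhere, such that the two points of each step lie on a common scale in $Z$.
\end{itemize}

\noindent{\bf Induction basis.} Take $Z=\R^2$ and the points $(-2,-2)$, $(1,-1)$, $(-1,1)$, $(2,2)$.

\medskip\noindent{\bf Induction step for (a).} Let $v=v_k$. We empty $N_{k-1}$ by a sequence of steps. Let $B$ be the set of remaining students. As long as $C(B+v)$ contains a student other than $v$, delete that student. This is a step, because she belongs to $C(B)$ by (S). Once $C(B+v)=\{v\}$, we have $|C(B)|\le1$ by (L), so deleting one of the dummies is a step. Do so, and then continue with arbitrary steps. This gives a chain
\[
N_{k-1}=K_m\supset K_{m-1}\supset\dots\supset K_0=\emptyset .
\]
For non-empty $K\subseteq N_{k-1}$, let $\operatorname{top}(K)$ be its first member to be deleted. Substitutability gives $\operatorname{top}(K)\in\hat C(K)$. Hence the extension
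\[
\hat C(K+v)=\{v,\operatorname{top}(K)\},\qquad \hat C(\{v\})=\{v\},
\]
is substitutable. If a set $B$ of students contains one deleted before the first dummy, then $C(B+v)=\{v,\operatorname{top}(B)\}$ by (S). Otherwise $C(B+v)=\{v\}$ by (S) and (L). So (a) holds. The new reachable sets are the $K_j+v$, and the new steps lead from $K_j+v$ to $K_j$ and, for $j\ge1$, to $K_{j-1}+v$.

\medskip\noindent{\bf Induction step for (b).} Joining pieces of scales gives a scale $\gamma$ in $Z$ with $\gamma(t_j)=z(K_j)$, where we may take $t_0<\dots<t_m<0$. Define
\[
\mu(z)=\min_i\gamma_i^{-1}(z_i),\qquad
Z'=\{(z,\mu(z)):z\in Z\}\cup\{(\gamma(t),\eta):\eta\ge t\}.
\]
Each of the two parts is closed and is closed under $\wedge$. The minimum of $(z,\mu(z))$ and $(\gamma(t),\eta)$ lies in the first part if $\mu(z)\le t$. Otherwise $z\ge\gamma(t)$, and it lies in the second part. This proves (Z1).

Scales in $Z$ lift to scales in the first part. Lines of slope one in the half-plane $\{\eta\ge t\}$ give scales that cover the second part. This proves (Z2). Property (Z3) holds because $\mu(z)$ is one of the numbers $\gamma_i^{-1}(z_i)$ and the second part has two parameters. Property (Z4) is inherited for the old types. For $v$, take $\eta$ large and $t$ very negative.

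To an old reachable set $K$ assign $(z(K),\mu(z(K)))$. Its last coordinate is negative, since $z(K)\le z(K_m)=\gamma(t_m)$. To $K_j+v$ assign $(\gamma(t_j+\epsilon),j+1)$, with $\epsilon>0$ small enough to preserve all signs. The two points of each new step lie in the half-plane and are strictly ordered in both $t$ and $\eta$. The segment between them, extended by rays of slope one, gives a scale in $Z'$. This completes the induction.

\medskip
Now take the final $\hat C$ and $Z$, and give each student her own type. Choose her quality and the reserves of $d_1,d_2$ close to $0$. Choose all other reserves below every coordinate of every $z(K)$. Make these choices so that Lemma~\ref{firm} applies.

Let $B$ apply and put $B^+=B+d_1+d_2$. Starting from the full set, delete chosen elements outside $B^+$ for as long as possible. We reach a set $K\supseteq B^+$ with $\hat C(K)\subseteq B^+$, and so $\hat C(K)=\hat C(B^+)$. For $i\in\hat C(K)$, the point $z(K-i)$ is below $y$ in coordinate $i$ and above $y$ in all others. By \eqref{slide}, $i$ is tight. Exactly two types are tight, so they are the members of $\hat C(B^+)$. By (a), the tight applicants are $C(B)$. Lemma~\ref{firm} shows that $C$ is embeddable.\qed

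\section{Proof of Theorem~\ref{main}}\label{appmain}

We use two facts from group theory. There is a finitely presented orderable group $G$ with unsolvable word problem (Bludov and Glass, 2012). Every countable left-orderable group, and hence $G$, acts faithfully on $\R$ by increasing homeomorphisms (Ghys, 2001).

For each word $w$ we compute a finite list $\mathcal K_w$ of three-seat rules on a fixed set of students. We show that some rule in the list is embeddable if $w\ne1$ in $G$, and that none is weakly embeddable if $w=1$.

\subsection{The Rules}

Choose a finite set $A_0\subseteq G$ that is closed under inverses and contains $1$, the generators, and the values of all prefixes of the relators. Then the relations $gg'=g''$ that hold within $A_0$ present $G$. Let $\Gamma=G\times\langle\zeta\rangle$, with $\zeta$ of infinite order, and put
\[
A=\{\zeta^mg:m\in\{-1,0,1\},\ g\in A_0\}.
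\]
An {\bf edge} is a pair $(a,ij)$ with $a\in A$ and {\bf side} $ij\in\{12,23,13\}$. Its {\bf ends} are $i$ and $j$. A {\bf triangle} is a triple of edges
\[
(a,12),\quad(b,23),\quad(ba,13)\qquad\text{with }a,b,ba\in A .
\]
Two distinct triangles share at most one edge. These are fixed finite data.

The students are $x_1,x_2,x_3$ and, for each edge, two students $e$ and $e^+$ with one term each. The terms of each $x_i$ are labeled by a common finite set $\Lambda\subseteq[-12,12]$ of {\bf levels} that contains all integers in this interval. A higher level stands for a \emph{lower} term. We write $x_i(k)$ for $x_i$ applying at level $k$.

Let $e$ have ends $i,j$, in either order. We say that $x_i(k)$ {\bf beats} $x_j(m)$ {\bf at} $e$ if exactly $e$ and $x_i$ are admitted from $\{e,x_i(k),x_j(m)\}$. We write $k\xrightarrow{a}k'$ if there is a level $m$ such that $x_1(k)$ beats $x_2(m)$ at $(a,12)$ and $x_2(m)$ beats $x_1(k')$ at $(1,12)$.

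For a non-empty word $w=w_\ell\cdots w_1$ over $A_0$, let $\mathcal K_w$ consist of the three-seat rules with at most $2\ell+|A_0|+30$ levels that satisfy the following conditions.
\begin{itemize}
\item[(K1)] Everyone is admitted from $\{x_1(-12),x_2(-12),x_3(-12)\}$.
\item[(K2)] For each edge, $e$ is rejected from $\{e,e^+\}$.
\item[(K3)] For each triangle $\{e,e',e''\}$, someone is rejected from $\{e,e',e''\}$.
\item[(K4)] For each edge $e$ with ends $i,j$ and all levels $k,m$, one of $x_i(k)$ and $x_j(m)$ beats the other at $e$. If $k,m$ are distinct integers, the higher level wins.
\item[(K5)] There are levels $\underline k,\overline k,k_0,\dots,k_\ell\in[0,1]$ with $\underline k<k_0<\overline k$ and $k_\ell>k_0$ such that
\[
\underline k\xrightarrow{\zeta^{-1}}\underline k,\qquad
\overline k\xrightarrow{\zeta^{-1}}\overline k,\qquad
k_0\xrightarrow{\zeta g}k_0\ \ (g\in A_0),\qquad
k_{\nu-1}\xrightarrow{w_\nu}k_\nu\ \ (1\le\nu\le\ell).
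\]
\end{itemize}
The conditions depend on $\Lambda$ only through its order and the positions of the integers. So $\mathcal K_w$ is a finite list of tables that can be computed from $w$.

\subsection{From a Firm to a Group Action}

\begin{lemma}\label{neg}
If some rule in $\mathcal K_w$ is weakly embeddable, then $w\neq1$ in $G$.
\end{lemma}

\begin{proof}
Take $u$, $\sigma$ and $Ch^n$ as in the definition. By Lemma~\ref{rule}, $H^n=H_{Ch^n}$ satisfies (S) and (L). Parametrize the salaries of $x_i$ between her extreme scheduled salaries by $\xi\in[-12,12]$, interpolating linearly between levels. These salaries are below $M$ by (K1), so each $\xi$ is a limit of grid points in $[-12,12]$. Unless stated otherwise, $e$ and $e^+$ apply at their scheduled salaries.

\medskip\noindent{\bf Step 1: Utility comparisons.}
Let $e$ have ends $i,j$ and let $\xi,\xi'$ be grid points. From $\{e,x_i(\xi),x_j(\xi')\}$, the rule $H^n$ admits $e$ and at most one other student, by (K4) at levels $12,12$ together with (S) and (L). It admits at least two students, by (K1), (S) and (L). Suppose that it admits $e$ and $x_i$.

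Since $e$ is admitted when she applies alone, (K2) and (L) show that exactly $e^+$ is admitted from $\{e,e^+\}$. Let $\pi^n_e<M$ be her threshold there. Add $e^+$ to $\{e,x_i(\xi),x_j(\xi')\}$ at a grid salary $p$ no lower than her scheduled one.
\begin{itemize}
\item If $p>\pi_e^n$, she is rejected by (S).
\item If $p\le\pi^n_e$, then $e$ is rejected from the pair by (L). By (S), $e$ and $x_j$ are rejected when all four apply. By (L), $e^+$ and $x_i$ are admitted.
\end{itemize}
So the threshold of $e^+$ is still $\pi_e^n$, whatever $\xi$ and $\xi'$ are. By Lemma~\ref{rule}, the cumulative offer algorithm hires $e^+$ at salary $\pi_e^n$. It hires $x_i$ at a salary no lower than that of $\xi$, although $x_j$ has offered the salary of $\xi'$. Utility maximization gives
\begin{equation}\label{rp}
u(\{e^+,x_i\};\pi_e^n,\xi)\ \ge\ u(\{e^+,x_j\};\pi_e^n,\xi').
\end{equation}

Pass to a subsequence along which $\pi_e^n\to\pi_e$ for every edge. For each end $i$ of $e$, put $f_{e,i}(\xi)=u(\{e^+,x_i\};\pi_e,\xi)$. These functions are continuous and strictly increasing. Taking limits in \eqref{rp} gives two facts.
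\begin{itemize}
\item[(i)] If $x_i(k)$ beats $x_j(m)$ at $e$, then $f_{e,i}(k)\ge f_{e,j}(m)$.
\item[(ii)] If $f_{e,i}(\xi)>f_{e,j}(\xi')$, and $\xi_n\to\xi$ and $\xi_n'\to\xi'$ are grid points, then for large $n$ the rule $H^n$ rejects $x_j$ from $\{e,x_i(\xi_n),x_j(\xi_n')\}$.
\end{itemize}

\noindent{\bf Step 2: Triangles give identities.}
For $e=(a,ij)$ put $\varphi_e=f_{e,j}^{-1}\circ f_{e,i}$. By (K4) and (i), for integers $|k|\le 11$ we have $f_{e,j}(k-1)\le f_{e,i}(k)\le f_{e,j}(k+1)$, and likewise with $i$ and $j$ exchanged. So $\varphi_e$ and $\varphi_e^{-1}$ are defined on $[-11,11]$, are continuous and strictly increasing, and move points by at most $2$. We claim that, for each triangle $e,e',e''$ with sides $12,23,13$,
\begin{equation}\label{tri}
\varphi_{e''}(\xi)=\varphi_{e'}(\varphi_e(\xi))\qquad\text{for }|\xi|\le6 .
\end{equation}

Suppose that the left side is smaller. Put $\xi_1=\xi$, choose $\xi_2$ slightly below $\varphi_e(\xi_1)$, and choose $\xi_3$ with $\varphi_{e''}(\xi_1)<\xi_3<\varphi_{e'}(\xi_2)$. By (ii), for large $n$ and nearby grid points, $x_2$ is rejected from $\{e,x_1,x_2\}$, $x_3$ from $\{e',x_2,x_3\}$, and $x_1$ from $\{e'',x_1,x_3\}$.

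Now let all six apply. By (S), $x_1,x_2,x_3$ are rejected. By (K3) and (S), so is one of $e,e',e''$. But at least three students are admitted, by (K1) and (L). This is a contradiction. If the left side of \eqref{tri} is larger, reverse all three inequalities; again each $x_i$ loses one comparison.

\medskip\noindent{\bf Step 3: The relations.}
For $a\in A$ put $\alpha_a=\varphi_{(1,12)}^{-1}\circ\varphi_{(a,12)}$. This map is strictly increasing on $[-9,9]$ and moves points by at most $4$, and $\alpha_1$ is the identity. Let $a,b,ba\in A$, $\xi\in[0,1]$ and $\eta=\alpha_a(\xi)\in[-4,5]$. By \eqref{tri},
\begin{align*}
\varphi_{(1,23)}\varphi_{(b,12)}(\eta)&=\varphi_{(b,13)}(\eta)=\varphi_{(b,23)}\varphi_{(1,12)}(\eta)\\
&=\varphi_{(b,23)}\varphi_{(a,12)}(\xi)=\varphi_{(ba,13)}(\xi)=\varphi_{(1,23)}\varphi_{(ba,12)}(\xi).
\end{align*}
Hence
\begin{equation}\label{rel}
\alpha_b\circ\alpha_a=\alpha_{ba}\quad\text{on }[0,1].
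\end{equation}
Moreover, for levels $k,k'\in[0,1]$, (i) shows that $k\xrightarrow{a}k'$ implies $\alpha_a(k)\ge k'$.

\medskip\noindent{\bf Step 4: An invariant interval.}
By (K5) and \eqref{rel},
\[
\underline k\le\alpha_{\zeta^{-1}}(\underline k),\qquad
\alpha_{\zeta^{-1}}(k_0)\le k_0\le\alpha_\zeta(k_0),\qquad
\alpha_\zeta(\overline k)\le\overline k .
\]
Iterating $\alpha_\zeta$ and $\alpha_{\zeta^{-1}}$ from $\omega_0=k_0$ therefore gives a non-decreasing sequence $(\omega_m)_{m\in\mathbb Z}$ in $[\underline k,\overline k]$ with $\omega_{m\pm1}=\alpha_{\zeta^{\pm1}}(\omega_m)$.

Let $g\in A_0$. By (K5), $\alpha_{\zeta g}(k_0)\ge k_0$ and $\alpha_{\zeta g^{-1}}(k_0)\ge k_0$. Applying $\alpha_{\zeta^{-1}}$ to the first inequality and $\alpha_g$ to the second gives $\omega_{-1}\le\alpha_g(\omega_0)\le\omega_1$. By \eqref{rel}, $\alpha_g$ commutes with $\alpha_{\zeta^{\pm1}}$ on $[0,1]$. Induction then gives $\omega_{m-1}\le\alpha_g(\omega_m)\le\omega_{m+1}$ for all $m$.

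So each $\alpha_g$ maps $I=\bigcup_{m\ge0}[\omega_{-m},\omega_m]\subseteq[0,1]$ into itself. By \eqref{rel}, these maps define an action of $G$ on $I$. By (K5) and monotonicity, $w$ sends $k_0$ to a point that is at least $k_\ell>k_0$. Thus $w\ne1$.
\end{proof}

\subsection{From a Group Action to a Firm}

Let $\Gamma$ act on $\R$ by increasing homeomorphisms. Take as types $1,2,3$ and the edges. For $z\in\R^N$ and $e=(a,ij)$, put $\mu_e(z)=\min\{az_i,z_j\}$. Call $e$ {\bf balanced} if $az_i=z_j$, and {\bf raised} if $z_e>\mu_e(z)$. Let $Z$ be the set of all $z$ such that
\begin{itemize}
\item[(C1)] for each edge $e=(a,ij)$, the minimum of $az_i,\,z_j,\,z_e$ is attained at least twice;
\item[(C2)] for each triangle $e=(a,12)$, $e'=(b,23)$, $e''=(ba,13)$, the minimum of $bz_e,\,z_{e'},\,z_{e''}$ is attained at least twice;
\item[(C3)] the raised edges are contained in a triangle, or there are at most two of them and no two lie on the same side.
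\end{itemize}

\begin{lemma}\label{complex}
$Z$ is a complex of rank $3$.
\end{lemma}

\begin{proof}
We first describe $Z$ explicitly. Condition (C1) says that $z_e\ge\mu_e(z)$ and that raised edges are balanced. For a triangle as in (C2), put $(\lambda_1,\lambda_2,\lambda_3)=(baz_1,bz_2,z_3)$. If none of its edges is raised, the numbers in (C2) are the pairwise minima of the $\lambda_i$, and (C2) holds. If exactly one is raised, say $e$, then $\lambda_1=\lambda_2$. The other two numbers equal $\min\{\lambda_1,\lambda_3\}$, and (C2) holds again. If two are raised, all $\lambda_i$ are equal and (C2) forces the third to be raised.

So the points of $Z$ arise by choosing $z_1,z_2,z_3$, setting $z_e=\mu_e(z)$, and then raising a set $F$ of balanced edges. Here $F$ is empty, a single edge, two edges on different sides and in no common triangle, or a triangle. In the last case the three raised values must satisfy (C2).

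\emph{(Z1).} Conditions (C1) and (C2) are preserved by limits and by $\wedge$. Condition (C3) passes to subsets, and an edge that is raised at a point is raised nearby. So $Z$ is closed.

Let $z,z'\in Z$. An edge $e$ that is raised at $z\wedge z'$ is raised at each of $z,z'$ that minimizes $\mu_e$. If it is not raised at $z'$, it follows that $\mu_e(z)<\mu_e(z')$ and that $e$ is balanced at $z$. Then $z$ is strictly below $z'$ at both ends of $e$. Any two edges share an end. So there cannot also be an edge that is raised at $z\wedge z'$ but not at $z$. Hence the edges raised at $z\wedge z'$ are all raised at $z$ or all raised at $z'$, and (C3) holds.

\emph{(Z2).} If $F$ is not a triangle, it is a forest on $\{1,2,3\}$. We can then move $(z_1,z_2,z_3)$ along a scale that keeps $F$ balanced, holding each difference $z_e-\mu_e(z)$ constant. If $F$ is a triangle, add a common parameter to $\lambda_1,\lambda_2,\lambda_3$ and to the three numbers in (C2), and leave all other edges unraised.

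\emph{(Z3).} Let $\Phi$ consist of the products of at most three elements of $A$. If $|F|\le2$, take as parameters the raised coordinates and one $z_i$ from each of the $3-|F|$ components of the forest. If $F$ is a triangle, take $z_3$ and the at most two distinct values in (C2).

\emph{(Z4).} Consider two types. Suppose first that both are among $i$, $j$ and the edges of side $ij$. Make $z_i,z_j$ large and the third of $z_1,z_2,z_3$ very negative, and raise nothing. If the types are an edge and the opposite vertex $k$, make $z_k$ large, balance the edge at very negative values, and raise it. If they are edges on different sides, balance both at very negative values and raise them. Should they lie in a triangle, raise all three of its edges to a common large value in (C2).
\end{proof}

\begin{lemma}\label{pos}
If $w\ne1$ in $G$, there is a rule $H\in\mathcal K_w$ such that $H$ and $H^*$ are embeddable.
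\end{lemma}

\begin{proof}
Let $G$ act faithfully on $(0,1)$. After a reflection of the interval if necessary, $w$ moves some point upward. Repeat the action periodically on $\R$, and let $\zeta$ be translation by $1$. This is an action of $\Gamma$ in which every $\zeta g$ with $g\in G$ moves that point upward.

Transfer this action to $(\frac13,\frac23)$ by an increasing homeomorphism, and call the image of the point $k_0$. Outside $(\frac13,\frac23)$, let $G$ act trivially. Let $\zeta$ move the points of $(0,\frac13)$ and $(\frac23,1)$ downward within these intervals, and fix the rest. We obtain an action of $\Gamma$ on $\R$ that is trivial outside $(0,1)$. With $\underline k=\frac16$ and $\overline k=\frac56$ it satisfies
\[
\zeta^{-1}\underline k>\underline k,\qquad\zeta^{-1}\overline k>\overline k,\qquad\zeta gk_0>k_0\quad(g\in A_0).
\]
Since $wk_0>k_0$, continuity gives $k_1,\dots,k_\ell\in(0,1)$ with $w_\nu k_{\nu-1}>k_\nu$ and $k_\ell>k_0$. We now have $\ell+|A_0|+2$ inequalities of the form $ak>k'$, one for each arrow in (K5). For each of them pick a number strictly between $k'$ and $ak$. Let $\Lambda$ consist of these numbers, the points $\underline k,\overline k,k_0,\dots,k_\ell$, and the $25$ integers. Then $|\Lambda|\le2\ell+|A_0|+30$.

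Use the complex of Lemma~\ref{complex}. Give $x_i(k)$ type $i$ and quality $k$. Give $e$ and $e^+$ type $e$ and qualities $13$ and $14$. Let all reserves be $-13$. Perturb these numbers slightly and generically, so that Lemma~\ref{firm} applies and there are no ties between qualities in the comparisons of (C1) and (C2). Let $H$ be the resulting embeddable three-seat rule.

For (K1), the point of $Z$ with $z_i=y_i$ for $i=1,2,3$ and no raised edge lies above $y$. So all three applicants are tight. Condition (K2) holds because $e^+$ has the same type as $e$ and a higher quality.

Next, suppose that one of the triples in (C1) or (C2), evaluated at $y$, has a unique minimum. The corresponding type is not tight, since otherwise the minimum would also be unique at $c(y)$. This gives (K3). It also shows that, for $e=(a,ij)$, the rule rejects $x_j$ from $\{e,x_i(k),x_j(m)\}$ if $ay_i>y_j$, and rejects $x_i$ if $ay_i<y_j$. The other two applicants are admitted by (K1), (S) and (L). For a small enough perturbation, therefore, $x_i(k)$ wins whenever $ak>m$ and $x_j(m)$ wins whenever $ak<m$. The action fixes the integers, so (K4) holds. The choice of $\Lambda$ gives (K5). Hence $H\in\mathcal K_w$.

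Finally, give the two copies of each contract the type of its student and generic qualities close to its quality, the first copy having the higher one. Among the applying copies of a student, only the first can be tight. Since $H$ is unchanged by small perturbations, the resulting rule is $H^*$. It is embeddable by Lemma~\ref{firm}.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{main}]
Suppose that an algorithm as in the theorem exists for the set of students defined above. Given $w$, run it on each rule in $\mathcal K_w$. By Lemmas~\ref{neg} and~\ref{pos}, it accepts at least one rule exactly if $w\ne1$. This solves the word problem of $G$, a contradiction. By Lemma~\ref{generic}, a decision procedure for either notion of embeddability would be such an algorithm.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{single}]
If $w\neq1$, then $H^*$ is embeddable for some $H\in\mathcal K_w$ by Lemma~\ref{pos}. Conversely, if $H^*$ is embeddable for some $H\in\mathcal K_w$, then $w\ne1$ by Lemmas~\ref{split}, \ref{generic} and~\ref{neg}. The rules $H^*$ have three seats and one term per student, and they can be computed from $w$.
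\end{proof}

\end{document}
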